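# TESTING CHANCES THAT NO COMPUTER CAN FORECAST

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Kelly and Schulte showed that a theory fixing every observation can be computably refutable although its predictions are uncomputable, but only if infinitely many outcomes are possible. We study theories that assign chances to finitely many outcomes. When can one computable significance test reject every data stream that could be rejected with an oracle for the chances?

Suppose the oracle may be used in sequential (Martin-Löf) tests, and the theory gives each sufficiently long sample of size $n$ probability at most $(\log n)^{-9}$. Then the chances must be $K$-trivial, however the observations depend on one another. This bound is exact: every $K$-trivial set is computable from every successful forecaster of some such theory of independent coin tosses. If the oracle is used only in fixed-sample (Schnorr) tests, there is no bound. One computable test then serves a family of coin-tossing theories that no single oracle suffices to forecast. For arbitrary atomless theories we obtain a weaker bound in the sequential case.

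## 1. INTRODUCTION

Picture a statistician who has been handed a theory about a sequence of chance events. She calculates the probabilities it assigns to various samples, marks off a set of samples of small total probability, and rejects the theory if the data fall in that set. It seems that she cannot do without the calculation. If she does not know which sets are improbable, she will either mark off too much, and lose control of her error rate, or mark off too little, and overlook evidence against the theory. One therefore expects a computer to be at a disadvantage whenever the chances are uncomputable.

Kelly and Schulte (1995) refuted the corresponding expectation for deterministic theories. They exhibited a theory that fixes every observation, is computably refutable with certainty, and makes predictions that are not arithmetically definable. They also found two limits to this phenomenon. The predictions of such a theory are always hyperarithmetical, and they are computable if each observation has only finitely many possible outcomes. They closed by asking how widespread the phenomenon is, and they named probability among the variations left to explore.

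We take up that variation, keeping the set of outcomes finite. Say that a computable test *matches* a class of tests if it respects the theory's significance levels and rejects every data stream that any test in the class rejects. How uncomputable can the chances be, if one computable test matches the tests that can be built from them? For a deterministic theory, this is exactly Kelly and Schulte's question.

Neither limit survives in general, and the answer depends on the tests to be matched. If they are tests with fixed sample sizes, the chances are subject to no bound. For every oracle there is a theory of independent coin tosses, each with chance $1/3$ or $2/3$, that a computer tests in this way and that the oracle cannot forecast, even approximately and in the long run.

If sequential tests must be matched as well, the chances can still defeat every computable forecaster, but now there is an exact limit. Under a mild requirement that probability not remain concentrated on single samples, it is the class of $K$-trivial sets. This upper bound assumes no independence or stationarity.

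The closest earlier work belongs to algorithmic randomness. Kjos-Hanssen (2010) showed that, for a coin of constant uncomputable bias, each stream rejected with the help of the bias is rejected by *some* computable test. Bienvenu et al. (2011) extended this to effectively compact, effectively orthogonal classes of measures. There the test may depend on the stream, whereas we require a single test, chosen before the data arrive.

For the fair coin, Nies (2005) showed that the oracles which add nothing to sequential testing are the $K$-trivial ones; see also Kjos-Hanssen (2007). Kjos-Hanssen, Nies and Stephan (2005) treated the fixed-sample analogue. In those theorems the measure is computable. Our upper bound extends that direction of Nies's theorem to measures known only to the oracle, and our examples are singular to every computable measure.[1]

## 2. CHANCE THEORIES AND FORECASTS

Let $O$ be a finite set of outcomes. A ***data stream*** is an element $x$ of $O^\omega$, and $x|n$ consists of its first $n$ outcomes. If $V$ is a set of finite sequences, $[V]$ is the set of streams extending a member of $V$. Logarithms are to base 2, $A'$ is the Turing jump of $A$, and $\emptyset'$ is the halting problem.

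A ***theory*** is a probability measure $\mu$ on $O^\omega$. We write $\mu(V)$ for $\mu([V])$ and $\mu(\sigma)$ for $\mu(\{\sigma\})$. An oracle $A\subseteq\omega$ ***derives*** $\mu$ if the numbers $\mu(\sigma)$ are uniformly computable from $A$. The fair coin measure is $\lambda$.

A theory is ***deterministic*** if it gives probability 1 to one stream, and ***atomless*** if it gives probability 0 to each stream. We will also use a quantitative form of atomlessness:

> $\mu$ is ***diffuse*** $\Leftrightarrow$ $\mu(\sigma)\le(\log|\sigma|)^{-9}$ for all sufficiently long $\sigma$.

This asks little. If the conditional chance of the next outcome is always at most some fixed number below 1, then $\mu(\sigma)$ decreases exponentially.

For $p\in\{1/3,1/2,2/3\}^\omega$, the ***coin theory*** $\mu_p$ says that the outcomes are independent bits and that bit $i$ is 1 with chance $p_i$. Every coin theory is diffuse. An oracle derives $\mu_p$ just in case it computes $p$.

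A theory can be uncomputable for an uninteresting reason, such as having an uncomputable set written into remote decimal places of its chances. Our examples will meet a stronger standard. A ***forecaster*** is a function $F:\{0,1\}^*\to\mathbb Q$. For a theory $\mu$ of binary outcomes, define:

> $F$ ***succeeds*** on $\mu$ $\Leftrightarrow$ with positive $\mu$-probability, $F(x|n)-\mu(x_n=1\mid x|n)\to0$.

We will exhibit theories on which even this modest success requires uncomputable information.

## 3. TESTS WITH AND WITHOUT THE CHANCES

Let $A$ be an oracle.

> A ***fixed-sample $A$-test*** for $\mu$ is an $A$-computable sequence of sample sizes $N_n$ and finite sets $C_n\subseteq O^{N_n}$ with $\mu(C_n)\le2^{-n}$. It ***rejects*** $x$ if $x\in[C_n]$ for infinitely many $n$.
>
> A ***sequential $A$-test*** for $\mu$ is a uniformly $A$-r.e. sequence of sets $V_n\subseteq O^*$ with $\mu(V_n)\le2^{-n}$. It ***rejects*** $x$ if $x\in[V_n]$ for every $n$.

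The first kind settles on a sample size and a rejection region for each significance level. The second may go on enlarging each region as observation and calculation proceed. These are versions of the tests of Schnorr (1971) and Martin-Löf (1966), respectively.

A stream is ***$A$-typical*** for $\mu$ if no sequential $A$-test for $\mu$ rejects it. It is ***$A$-random*** if it is $A$-typical for $\lambda$. We will often use the following standard observation.

PROPOSITION 3.1 (Solovay). If the sets $S_k\subseteq O^*$ are uniformly $A$-r.e. and $\sum_k\mu(S_k)<\infty$, then some sequential $A$-test for $\mu$ rejects every stream that lies in infinitely many $[S_k]$.

*Proof.* Let $c$ be an integer bounding the sum. At level $n$, take the streams lying in more than $c2^n$ of the sets, and apply Markov's inequality. ■

In particular, whatever a fixed-sample $A$-test rejects is rejected by a sequential one.

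A ***computable test*** is a sequential test that uses no oracle. Let $A$ derive $\mu$. Our central notion is this:

> $U=(U_n)$ ***matches*** the sequential [fixed-sample] $A$-tests for $\mu$ $\Leftrightarrow$ $U$ is a computable test for $\mu$, and it rejects every stream that some sequential [fixed-sample] $A$-test for $\mu$ rejects.

The upper bounds below hold for every $A$ for which there is such a match. In the examples, $A$ is computable from every oracle deriving $\mu$, so it contains the chances and nothing more.[2]

Suppose that $\mu$ gives probability 1 to $\varepsilon$. Then $C_n=O^n\setminus\{\varepsilon|n\}$ is a fixed-sample $A$-test that rejects every other stream. A matching test must therefore have $[U_1]=O^\omega\setminus\{\varepsilon\}$. Conversely, an enumeration of this open set supplies a matching test. So for deterministic theories, both kinds of matching amount to computable refutation with certainty.

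## 4. THE $K$-TRIVIAL SETS

We need a finer scale than the arithmetical hierarchy. Identify binary strings with natural numbers in length-lexicographic order. Let $K$ be prefix-free Kolmogorov complexity, and let $K_s$ be its approximation after $s$ steps, with $K_0=\infty$. A set $A$ is ***$K$-trivial*** if $K(A|n)\le K(n)+O(1)$.

The $K$-trivial sets form a countable class, closed downward under Turing reducibility. Some are uncomputable, but all satisfy $A'\le_T\emptyset'$ (Nies 2005). We use two published results.

PROPOSITION 4.1 (Hirschfeldt, Nies and Stephan 2007). If some $A$-random sequence computes $A$, then $A$ is $K$-trivial. ■

PROPOSITION 4.2 (Nies 2005; 2009, Chapter 5). Every $K$-trivial set is computable from an r.e. set $B$ with the following properties.

(i) $K(\sigma)\le K^B(\sigma)+O(1)$.

(ii) $B$ has a computable enumeration by finite sets $\emptyset=B_0\subseteq B_1\subseteq\cdots$ such that
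$$\sum_{s:\,B_s\ne B_{s-1}}\ \ \sum_{i_s<y\le s}2^{-K_s(y)}<\infty,\qquad\text{where } i_s=\min(B_s\setminus B_{s-1}).\quad■$$

We also use the coding theorem: if $g\ge0$ is summable and can be approximated from below computably in $B$, then $g(\sigma)=O(2^{-K^B(\sigma)})$.

## 5. BOUNDS ON THE CHANCES OF A TESTABLE THEORY

THEOREM 5.1. Let $O$ be finite, and let $A$ derive the theory $\mu$.

(a) If $\mu$ is deterministic, or stationary and ergodic, and a computable test matches its fixed-sample $A$-tests, then $\mu$ is computable.

(b) If $\mu$ is diffuse and a computable test matches its sequential $A$-tests, then $A$ is $K$-trivial.

(c) If $\mu$ is atomless and a computable test matches its sequential $A$-tests, then $A'\le_T A\oplus\emptyset'$. In particular, $A$ does not compute the halting problem.

In the other direction:

(d) For every $K$-trivial set $X$ there is a coin theory $\mu_p$ whose sequential $p$-tests are matched by a computable test, and such that $X\le_T F$ for every forecaster $F$ that succeeds on $\mu_p$.

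(e) There is one computable test $U$ with the following property. For every set $X\subseteq\omega$ there is a $p\in\{1/3,2/3\}^\omega$ such that $U$ matches the fixed-sample $p$-tests for $\mu_p$, and $X\le_T F\oplus\emptyset'$ for every forecaster $F$ that succeeds on $\mu_p$.

The resulting bounds on the chances are as follows.

| Kind of theory | Fixed-sample tests matched | Sequential tests matched |
|---|---|---|
| deterministic | computable | computable |
| stationary and ergodic | computable | computable |
| coin theory | no bound | $K$-trivial |
| diffuse | no bound | $K$-trivial |
| atomless | no bound | $A'\le_T A\oplus\emptyset'$ |

The first row is Kelly and Schulte's. We do not know the best entry for the lower right cell. Every other entry is optimal.

"No bound" means that no one oracle derives all the theories in question. More is true. Given any oracle $Y$, take $X=(Y\oplus\emptyset')'$ in (e). Then no $Y$-computable forecaster succeeds on the resulting theory. Taking $Y$ to compute every hyperarithmetical set, we obtain a theory with two outcomes that lies beyond the bound Kelly and Schulte found for infinitely many.

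## 6. PROOF OF THEOREM 5.1

We first treat the computable cases, then the other upper bounds, and finally the examples. In 6.A and 6.B, $U$ is the matching test and
$$P=O^\omega\setminus[U_1].$$
This is a $\Pi^0_1$ class, and it is nonempty because $\mu(P)\ge1/2$. If $U$ matches the sequential $A$-tests, then every member of $P$ is $A$-typical. Parts (b) and (c) use nothing else about $U$.

### 6.A. *Computable Cases*

LEMMA 6.A.1. If a computable test matches the fixed-sample $A$-tests for a deterministic or stationary ergodic theory derived by $A$, then the theory is computable.

*Proof.* In the deterministic case, $P$ is a $\Pi^0_1$ singleton over a finite alphabet. Its member is computable by Lemma 7.B.4 of Kelly and Schulte (1995).

Let $\mu$ be stationary and ergodic. Fix $w\in O^*$, and let $f_N(x)$ be the fraction of positions $i<N$ at which an occurrence of $w$ begins in $x$. By the ergodic theorem, $A$ can find a rational $q_n$ within $2^{-n}$ of $\mu(w)$ and a number $N_n$ such that
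$$\mu\{x:|f_{N_n}(x)-q_n|>2^{1-n}\}<2^{-n}.$$
These sets form a fixed-sample $A$-test. Hence $f_{N_n}(x)\to\mu(w)$ whenever $U$ does not reject $x$.

Let $\nu$ be any stationary measure with $\nu(U_j)\le2^{-j}$ for all $j$. The rejected streams have $\nu$-measure zero, so bounded convergence gives
$$\nu(w)=\int f_{N_n}\,d\nu\longrightarrow\mu(w).$$
Since $w$ was arbitrary, $\nu=\mu$.

Thus $\mu$ is the only solution in $[0,1]^{O^*}$ of a computable list of rational linear constraints, each involving finitely many coordinates. The constraints express normalization, additivity, stationarity, and the bounds on finite parts of the sets $U_j$. By compactness, finitely many of them determine $\mu(w)$ to any requested accuracy, and linear programming detects when they do. ■

### 6.B. *Upper Bounds*

To prove (b), we will produce an $A$-random sequence that computes $A$ and apply Proposition 4.1. If $\mu$ were computable, we could convert the members of $P$ into random bits and then encode $A$ by the method of Kučera (1985) and Gács (1986). But the conversion depends on $\mu$, which the decoder does not know. Nor can one fixed conversion serve all dependent sources (Santha and Vazirani 1986).

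We therefore convert the data in blocks, using a finite piece of advice for each block. Each block of the sequence we construct will convey the advice needed for the next. Two finite lemmas make this possible.[3]

LEMMA 6.B.1. A short list of maps suffices to turn any sufficiently spread-out distribution into nearly fair bits.

That is, let $E$ be a finite set and let $m,k,T$ be positive integers with $T\ge4^k\ln|E|$. One can effectively find maps $h_t:E\to\{0,1\}^m$, for $t<T$, such that every distribution $\nu$ on $E$ with point masses at most $2^{-m-2k}$ satisfies
$$\frac1T\sum_{t<T}\ \sum_{\gamma\in\{0,1\}^m}\bigl(\nu(h_t^{-1}(\gamma))-2^{-m}\bigr)^+\le2^{-k}.$$

*Proof.* Put $J=2^{m+2k}$. The left side is convex in $\nu$, and every eligible $\nu$ is a mixture of uniform distributions on $J$-element sets. So it suffices to treat the uniform distribution on each such set $S$.

The left side is the maximum, over $W\subseteq\{0,\ldots,T-1\}\times\{0,1\}^m$, of
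$$\frac1{JT}\sum_{z\in S}\sum_{t<T}\mathbf 1[(t,h_t(z))\in W]-\frac{|W|}{T2^m}.$$
Choose all values $h_t(z)$ independently and uniformly. For fixed $S$ and $W$, Hoeffding's inequality shows that this exceeds $2^{-k}$ with probability at most $\exp(-2JT4^{-k})=\exp(-2\cdot2^mT)$. The number of pairs $(S,W)$ is at most
$$|E|^J\,2^{2^mT}\le(2e)^{2^mT}.$$
The total probability of failure is therefore below 1. Suitable maps exist, and exhaustive search finds them. ■

LEMMA 6.B.2. Deleting a small fraction of the strings of length $m$ can narrow a very long message down to a short list, provided that enough strings survive.

That is, let $m\ge2k+1$ and $r=2^{m-2k-1}$. One can effectively find sets $D(v)\subseteq\{0,1\}^m$, for $v<2^r$, each of size at most $2^{m-k}$, with this property: any $\Lambda\subseteq\{0,1\}^m$ of size at least $2^{m-k}$ is disjoint from $D(v)$ for fewer than $2^{2k+1}$ values of $v$.

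*Proof.* Form each $D(v)$ by $2^{m-k}$ independent uniform draws. It misses a given $\Lambda$ with probability at most $(1-2^{-k})^{2^{m-k}}\le e^{-2r}$. Put $L=2^{2k+1}$, so that $rL=2^m$. The probability that some $L$ of the sets all miss some eligible $\Lambda$ is at most
$$2^{2^m}\,2^{rL}\,e^{-2rL}=(4/e^2)^{2^m}<1.$$
Again, exhaustive search finds suitable sets. ■

For $k\ge1$, set
$$m_k=2^{k+2},\qquad M_k=m_1+\cdots+m_k=2^{k+3}-8,\qquad d_k=2^{2^{2^k}},\qquad T_k=4^k|O|\,d_k,$$
and let $M_0=0$. Let $h_{k,t}$, for $t<T_k$, be the maps given by Lemma 6.B.1 for $E=O^{d_k}$ and the parameters $m_k,k$. Let $D_k(v)$ be the sets given by Lemma 6.B.2 for $m_k,k$. All of these are computable without an oracle.

Any choice of ***seeds*** $t_k<T_k$ defines a continuous map $G:O^\omega\to\{0,1\}^\omega$ by concatenation:
$$G(x)=h_{1,t_1}(x|d_1)\ h_{2,t_2}(x|d_2)\ \cdots.$$
Its first $M_k$ bits depend only on $x|d_k$ and $t_1,\ldots,t_k$.

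LEMMA 6.B.3. The oracle can choose seeds that turn typical data into random bits.

That is, if $A$ derives a diffuse theory $\mu$, there is an $A$-computable sequence of seeds such that $G(x)$ is $A$-random whenever $x$ is $A$-typical for $\mu$.

*Proof.* Choose $k_1$ so that $\mu(\sigma)\le2^{-9\cdot2^k}$ whenever $k\ge k_1$ and $|\sigma|=d_k$. Put $t_k=0$ for $k<k_1$. For a string $\beta$ of length $M_k$, write
$$\pi(\beta)=\mu\{x:G(x)\text{ extends }\beta\}.$$
This number is computable from $A$ and the first $k$ seeds.

Suppose $k\ge k_1$ and the earlier seeds have been chosen. Consider, as a function of $t_k$,
$$\Delta_k=\sum_{|\alpha|=M_{k-1}}\ \sum_{|\gamma|=m_k}\bigl(\pi(\alpha\gamma)-2^{-m_k}\pi(\alpha)\bigr)^+.$$
The strings $\alpha$ with $\pi(\alpha)<2^{-M_{k-1}-k}$ contribute at most $2^{-k}$ in total. For any other $\alpha$, the distribution of $x|d_k$, conditional on $G(x)$ extending $\alpha$, has point masses at most
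$$2^{M_{k-1}+k-9\cdot2^k}\le2^{-m_k-2k}.$$
Here we used $M_k+3k\le9\cdot2^k$. Lemma 6.B.1 applies to each of these conditional distributions, so the average of $\Delta_k$ over $t_k$ is at most $2\cdot2^{-k}$. Using $A$, search for a seed with $\Delta_k<3\cdot2^{-k}$ and choose it.

Call $\alpha\gamma$, with lengths as above, *overweight* if
$$\pi(\alpha\gamma)>(1+k^{-2})\,2^{-m_k}\pi(\alpha).$$
An overweight string contributes at least $\pi(\alpha\gamma)/(k^2+1)$ to $\Delta_k$. The overweight strings of length $M_k$ therefore have total $\pi$-measure at most $3(k^2+1)2^{-k}$, for $k\ge k_1$. Their preimages under $G$ are uniformly $A$-r.e.

Let $x$ be $A$-typical. By Proposition 3.1, $G(x)$ has only finitely many overweight initial segments. Since $\prod_k(1+k^{-2})$ converges, there is a positive integer $c$ such that
$$\pi(G(x)|M_k)<2^{c-M_k}\quad\text{for all }k.\tag{1}$$

Suppose a sequential $A$-test $(W_n)$ for $\lambda$ rejects $G(x)$. By splitting cylinders as they are enumerated, we may assume that each $W_n$ is prefix-free and that all its strings have lengths among the $M_k$. Let $V_n$ consist of the preimages of those $\beta\in W_{n+c}$ for which $\pi(\beta)<2^{c-|\beta|}$. These sets are uniformly $A$-r.e., and
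$$\mu(V_n)\le2^c\lambda(W_{n+c})\le2^{-n}.$$
By (1), the test $(V_n)$ rejects $x$, a contradiction. ■

LEMMA 6.B.4. If a computer can enforce typicality for a diffuse theory, then the chances are $K$-trivial.

That is, if $A$ derives a diffuse theory $\mu$, and some nonempty $\Pi^0_1$ class $P$ contains only $A$-typical streams, then $A$ is $K$-trivial.

*Proof.* Take the seeds of Lemma 6.B.3 and put $Q=G(P)$. This is a nonempty compact set of $A$-random sequences.

Call a string of length $M_k$ *live* if it has an extension in $Q$, and *dead* otherwise. Its *children* are its extensions of length $M_{k+1}$. A string is dead just in case its preimage under $G$, a clopen set, misses $P$. By compactness we have:

> (∗) Given $t_1,\ldots,t_k$, the dead strings of length $M_k$ can be enumerated without an oracle.

The message to be conveyed by block $k$ is
$$v_k=2t_{k+1}+A(k).$$
We have $v_k<2T_{k+1}$ and $\log(2T_{k+1})=2^{2^{k+1}}+O(k)$. For large $k$, the latter number is below $2^{m_k-2k-1}$, so $D_k(v_k)$ is defined. Consider only such $k$.

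*Step 1: the dead strings record the message.* Using $A$, enumerate a set $S_k$ of strings of length $M_k$. For each $\alpha$ of length $M_{k-1}$, do two things.

- Put $\alpha\gamma$ into $S_k$ for every $\gamma\in D_k(v_k)$.
- Enumerate the dead children of $\alpha$. If at some point at most $2^{m_k-k}$ children remain unlisted, put those remaining children into $S_k$.

Then $\lambda(S_k)\le2^{1-k}$. By Proposition 3.1, $Q$ is the union of the closed sets
$$Q_j=Q\setminus\bigcup_{k>j}[S_k].$$
By the Baire category theorem, some $Q_j$ has nonempty interior in $Q$. Hence there are a number $k_0$ and a live string $\alpha_0$ of length $M_{k_0}$ such that no live extension of $\alpha_0$ belongs to any $S_k$ with $k>k_0$.

Let $k>k_0$, and let $\alpha$ be any live extension of $\alpha_0$ of length $M_{k-1}$. It follows that:

> (i) $\alpha\gamma$ is dead for every $\gamma\in D_k(v_k)$;
>
> (ii) $\alpha$ has more than $2^{m_k-k}$ live children.

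Indeed, $\alpha$ has at least one live child, and if (ii) failed, that child would enter $S_k$.

*Step 2: a live child can select the message.* Fix such an $\alpha$, and put $L=2^{2k+1}$. Note that $L\le2^{m_k-k}$. We describe two procedures. By (∗), each needs only $\alpha$ and $t_1,\ldots,t_k$.

The first lists, without repetition, the numbers $v$ such that $\alpha\gamma$ is dead for every $\gamma\in D_k(v)$. By (i), $v_k$ appears on this list. By (ii) and Lemma 6.B.2, applied to $\Lambda=\{\gamma:\alpha\gamma\text{ is live}\}$, the list has fewer than $L$ entries.

The second places markers $1,\ldots,L$ on distinct children of $\alpha$. Whenever a marked child is found dead, its marker moves to the first child that is neither marked nor yet found dead. Such a child exists by (ii). Every marker eventually rests on a live child. Since a marker never leaves a live child, each live child receives at most one marker during the entire procedure.

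If $v_k$ is the $j$th entry of the list, call the final position of marker $j$ the *selected child* of $\alpha$. Given $\alpha$, the first $k$ seeds, and the selected child, we can compute $v_k$. We wait until that child is marked, read the number $j$ of its marker, and then wait for the $j$th entry of the list.

*Step 3: the sequence decodes itself.* Starting from $\alpha_0$, pass repeatedly to the selected child. Since $Q$ is closed, the resulting sequence $Z$ lies in $Q$. So $Z$ is $A$-random.

Supply a machine with the finitely many items $k_0$, $t_1,\ldots,t_{k_0+1}$ and $A(0),\ldots,A(k_0)$. Suppose $k>k_0$ and the machine knows $t_1,\ldots,t_k$. From $Z|M_k$ it recovers $v_k$ by Step 2, and so it learns $A(k)$ and $t_{k+1}$. By induction, $A\le_T Z$. Proposition 4.1 now shows that $A$ is $K$-trivial. ■

Without diffuseness, the next seed may be too long to convey. A simpler argument still gives a restriction.[4]

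LEMMA 6.B.5. If $A$ derives an atomless theory $\mu$, and some nonempty $\Pi^0_1$ class $P$ contains only $A$-typical streams, then $A'\le_T A\oplus\emptyset'$.

*Proof.* By atomlessness and compactness, for each $e$ there is a length $d(e)$ at which every sample has probability below $2^{-e}$. The oracle $A$ can find one.

Let $\ell(d,s)$ be the lexicographically least string of length $d$ whose cylinder has not been wholly removed from $P$ by stage $s$. As $s$ increases, it moves monotonically to $\xi|d$, where $\xi$ is the least member of $P$. Given $d$, the oracle $\emptyset'$ computes the stage at which it settles.

If the $e$th machine with oracle $A$ halts on input $e$ in exactly $s$ steps, put $S_e=\{\ell(d(e),s)\}$. If it never halts, put $S_e=\emptyset$. By Proposition 3.1, $\xi$ lies in only finitely many $[S_e]$. So, with finitely many exceptions, a computation that halts does so before $\ell(d(e),\cdot)$ settles. This decides $A'$ from $A\oplus\emptyset'$. ■

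*Proof of Theorem 5.1, upper bounds.* Part (a) is Lemma 6.A.1. Parts (b) and (c) follow from Lemmas 6.B.4 and 6.B.5, applied to $P=O^\omega\setminus[U_1]$. In (c), if $A$ computed $\emptyset'$, we would have $A'\le_T A$, which is impossible. ■

### 6.C. *Optimality*

LEMMA 6.C.1. To forecast a coin theory, one must be able to compute it.

That is, if $F$ succeeds on $\mu_p$, then $p\le_T F$.

*Proof.* Let $\hat F$ round $F$ to the nearest of $1/3,1/2,2/3$, with a fixed rule for ties. For some $N$, the event
$$H=\{x:\hat F(x|n)=p_n\text{ for all }n\ge N\}$$
has positive probability. By Lévy's zero-one law, there is a string $\tau$ with $|\tau|\ge N$ and $\mu_p(H\mid\tau)>1/2$.

Define a measure $\nu$ on the extensions of $\tau$ by using $\hat F$ as the conditional chance of a 1. Its values on cylinders are rationals computable from $F$.

Fix $n\ge|\tau|$. Consider the extensions $\sigma$ of $\tau$, of length $n$, such that $\hat F(\sigma|i)=p_i$ for $|\tau|\le i\le n$. Each has the same probability under $\nu$ as under $\mu_p(\cdot\mid\tau)$, so together they have $\nu$-probability above $1/2$. Thus $p_n$ is the unique value that $\hat F$ takes on strings of length $n$ with $\nu$-probability above $1/2$. This value is computable from $F$. ■

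The next construction repeatedly changes a fair coin into a biased one after the test has already made commitments about it. Such a change could increase the probability of rejection. We prevent that by choosing the direction of the bias.

LEMMA 6.C.2. Every $K$-trivial set can be written into a coin theory whose sequential tests are computably matched.

That is, if $X$ is $K$-trivial, there is a $p\ge_T X$ such that a computable test matches the sequential $p$-tests for $\mu_p$.

*Proof.* Take $B\ge_T X$ as in Proposition 4.2. Put $w_s(\sigma)=2^{-K_s(\sigma)}$ if the number of $\sigma$ is at most $s$, and $w_s(\sigma)=0$ otherwise. These weights increase to $2^{-K(\sigma)}$, and their sum is at most 1. The number of a string is at least its length, so
$$\sum_{s:\,B_s\ne B_{s-1}}\ \sum_{|\sigma|>i_s}w_s(\sigma)<\infty.\tag{2}$$

We construct coin theories $\mu_s$, in which exactly the coins in $B_s$ are biased, and rational coefficients $a_s(\sigma)$, finitely many of which are nonzero at each stage. Start with $\mu_0=\lambda$ and $a_0=0$. Write
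$$I_s=\sum_\sigma a_s(\sigma)\mu_s(\sigma).$$

At stage $s\ge1$, change the chance of each coin in $B_s\setminus B_{s-1}$ from $1/2$ to either $1/3$ or $2/3$. Averaged over all these choices, the new probability of any string equals its old probability. We can therefore effectively choose $\mu_s$ so that
$$\sum_\sigma a_{s-1}(\sigma)\mu_s(\sigma)\le I_{s-1}.$$
Then set
$$a_s(\sigma)=\max\{a_{s-1}(\sigma),\ w_s(\sigma)/\mu_s(\sigma)\}.$$
It follows that
$$I_s\le I_{s-1}+\sum_\sigma\bigl(w_s(\sigma)-a_{s-1}(\sigma)\mu_s(\sigma)\bigr)^+.$$

If $B$ does not change at stage $s$, or if $|\sigma|\le i_s$, then $\mu_s(\sigma)=\mu_{s-1}(\sigma)$. The term for $\sigma$ is then at most $w_s(\sigma)-w_{s-1}(\sigma)$. Every other term is at most $w_s(\sigma)$. Summing over stages and using (2), we obtain an integer $c$ that bounds every $I_s$.

Each coin changes at most once, so the theories converge to a coin theory $\mu_p$. We have $p\equiv_T B$, since $B=\{i:p_i\ne1/2\}$ and the construction supplies $p_i$ when $i$ enters $B$. Put $a(\sigma)=\sup_s a_s(\sigma)$. Passing to the limit gives
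$$\sum_\sigma a(\sigma)\mu_p(\sigma)\le c,\qquad a(\sigma)\ge\frac{2^{-K(\sigma)}}{\mu_p(\sigma)}.\tag{3}$$
Define
$$U_n=\Bigl\{\sigma:\sum_{j\le|\sigma|}a(\sigma|j)>c2^n\Bigr\}.$$
These sets are uniformly r.e., and $\mu_p(U_n)\le2^{-n}$ by (3) and Markov's inequality. So $U$ is a computable test for $\mu_p$.

Suppose a sequential $p$-test $(V_n)$ rejects $x$. We may take each $V_n$ to be prefix-free. The function
$$g(\sigma)=\sum_{n:\,\sigma\in V_{2n}}2^n\mu_p(\sigma)$$
can be approximated from below computably in $B$, and its sum is at most 2. The coding theorem and Proposition 4.2(i) give a constant $\eta>0$ with $2^{-K(\sigma)}\ge\eta\,g(\sigma)$ for all $\sigma$. By (3), $a(\sigma)\ge\eta2^n$ for every $\sigma\in V_{2n}$. Thus $a$ is unbounded along $x$, and $U$ rejects $x$. ■

A fixed-sample test names just one finite set at each level. This allows us to anticipate all such tests while leaving infinitely many chances unspecified.[5]

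LEMMA 6.C.3. One test can match the fixed-sample tests for every way of filling in infinitely many missing chances.

That is, there are a partial computable function $\psi$ from $\omega$ to $\{1/3,2/3\}$, undefined at infinitely many positions, and a computable test $U$ that matches the fixed-sample $p$-tests for $\mu_p$ whenever $p\in\{1/3,2/3\}^\omega$ extends $\psi$.

*Proof.* Let $\rho$ range over finite sequences of the chances $1/3$ and $2/3$, and let $\mu_\rho$ be the corresponding distribution of $|\rho|$ independent tosses. For $e<n$, say that $\rho$ *yields* $C$ for the pair $(e,n)$ if the following hold:

- the $e$th oracle machine, on input $n$ and consulting only $\rho$, outputs $C$ within $|\rho|$ steps;
- $C$ is a set of binary strings of one length, at most $|\rho|$;
- $\mu_\rho(C)\le2^{-n}$.

This relation is decidable and is preserved when $\rho$ is extended. The *rank* of $(e,n)$ is $\lfloor\log n\rfloor$.

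Begin with $\psi$ empty. At any stage, call a position *free* if $\psi$ is not yet defined there. Go through all triples $(e,n,\rho)$ with $e<n$ in a computable order. *Use* the triple if

1. $\rho$ agrees with the current $\psi$;
2. $\rho$ yields a set $C$ for $(e,n)$; and
3. $\rho$ is incompatible with every sequence previously used for $(e,n)$.

To use it, append $C$ to a list of sets. Then, letting $k$ be the rank of $(e,n)$, protect the first $k$ free positions and define $\psi(i)=\rho_i$ at every other free position $i<|\rho|$.

We first count the uses. Let $b_k$ be the total number of uses of rank below $k$. Only these can change the first $k$ free positions, so they divide the construction into at most $b_k+1$ periods in which those positions are constant.

Two sequences used for the same pair of rank $k$ in one period are incompatible. The later one agrees with $\psi$, so they must differ at a protected position. Hence that pair is used at most $2^k$ times per period, and at most $2^k(b_k+1)$ times in all. There are at most $4^{k+1}$ pairs of rank $k$. Since $b_0=0$, induction gives
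$$b_{k+1}+1\le8^{k+1}(b_k+1),\qquad b_k+1\le8^{k(k+1)/2}.$$
In particular, the first $k$ free positions eventually settle, for every $k$. So the final $\psi$ is undefined at infinitely many positions.

Now let $p$ extend $\psi$. If $\rho$ was used at rank $k$, then $p$ differs from $\rho$ in at most $k$ positions. Each difference multiplies the probability of a sample by at most 2. The set $C$ listed at that use therefore satisfies $\mu_p(C)\le2^k2^{-n}$. The sum of the $\mu_p$-probabilities of all entries on the list is at most
$$\sum_{n\ge1}n\,4^k\,8^{k(k+1)/2}\,2^{-n},\qquad k=\lfloor\log n\rfloor.$$
This series converges. Let $c$ be an integer bounding it, and let $[U_j]$ consist of the streams that belong to more than $c2^j$ entries. The definition does not involve $p$, and $\mu_p(U_j)\le2^{-j}$ by Markov's inequality.

Finally, suppose machine $e$ with oracle $p$ computes a fixed-sample test $(C_n)$ for $\mu_p$. For each $n>e$, some initial segment $\rho$ of $p$ yields $C_n$, and $\rho$ agrees with $\psi$ at every stage. When $(e,n,\rho)$ is considered, either it is used, or $\rho$ is compatible with a sequence already used for $(e,n)$. In the second case, that sequence also yields $C_n$. Either way, $C_n$ is listed for $(e,n)$. A stream lying in infinitely many $[C_n]$ thus belongs to infinitely many entries, and $U$ rejects it. ■

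*Proof of Theorem 5.1, optimality.* Part (d) follows from Lemmas 6.C.1 and 6.C.2.

For (e), let $f_0<f_1<\cdots$ be the positions at which the function $\psi$ of Lemma 6.C.3 is undefined. This sequence is computable from $\emptyset'$. Extend $\psi$ to $p$ by setting $p_{f_j}=2/3$ if $j\in X$ and $p_{f_j}=1/3$ otherwise. Then $X\le_T p\oplus\emptyset'$, and every successful forecaster computes $p$ by Lemma 6.C.1. ■

## 7. WHAT A MATCHING TEST ACHIEVES

One might suspect that the computer keeps up with the oracle only because there is little for either to reject. In fact the tests have full power against every computable alternative.

PROPOSITION 7.1. Suppose $A$ derives a binary theory $\mu$, no computable forecaster succeeds on $\mu$, and $U$ matches the fixed-sample $A$-tests for $\mu$. If the data are generated by any computable theory $\nu$, then $U$ rejects with probability 1.

*Proof.* Put $\nu'=(\nu+\lambda)/2$. This measure has computable conditional chances. If it were not singular to $\mu$, then with positive $\mu$-probability the ratio $\nu'(x|n)/\mu(x|n)$ would have a positive finite limit. On that event, the ratio of the two conditional chances of the observed bit would tend to 1, so the two forecasts would merge. Rational approximations to the forecasts of $\nu'$ would then succeed on $\mu$, contrary to assumption.

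Hence $\nu$ is singular to $\mu$. For each $n$, the oracle $A$ can therefore find a set $C_n$ of samples of one length with $\mu(C_n)<2^{-n}$ and $\nu(C_n)>1-2^{-n}$. By the Borel–Cantelli lemma, this test rejects $\nu$-almost every stream. So does $U$. ■

Why does chance remove the barrier at finitely many outcomes? A deterministic theory must be defended exactly. The test may never exclude the predicted stream, and must eventually exclude every other. With finitely many outcomes, one can recover the predictions by watching the exclusions.

A test of a chance theory may exclude some samples that the theory allows, provided their total probability is small. It can therefore act on mistaken guesses about the chances, and it need never learn which guesses were mistaken. Against fixed-sample tests, Lemma 6.C.3 makes the guesses at each level so few that all can be accommodated. Sequential tests can keep adding to their regions, and the guesses must then have finite total cost, as in (2). Lemma 6.B.4 shows that, for diffuse theories, no other strategy gets past the $K$-trivial sets.

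Matching does not imply that the test singles out one theory. The test of Lemma 6.C.3 serves continuum many. It has all the power of the specified tests based on each theory's chances, but another oracle might distinguish those theories.

Two restrictions in the upper bounds also deserve comment. If atoms are allowed, any real number can be the chance of $0^\omega$ in a theory concentrated on $\{0^\omega,1^\omega\}$, provided it lies strictly between 0 and 1. Rejecting all nonconstant streams is then a matching test.

If infinitely many outcomes are allowed, parts (b) and (c) fail even for diffuse theories. Let each observation be a pair whose first coordinate follows the stream $\delta$ of Kelly and Schulte's Lemma 7.C.6, and whose second is a fair toss. A computer can run their refutation method on the first coordinate. It can also use that coordinate as the oracle for a universal Martin-Löf test on the second. This matches all sequential $\delta$-tests, although $\delta$ computes every arithmetical set.

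## 8. CONCLUSION

The gap between testing a theory and deriving its predictions does not require infinitely many possible outcomes. It already appears for independent tosses of coins with three possible biases. For diffuse theories with finitely many outcomes, we have determined its extent. Matching the fixed-sample tests places no bound on the information needed to forecast, while matching the sequential tests confines it exactly to the $K$-trivial sets.

One case remains open. An atomless theory may spread its probability too slowly to be diffuse, and there we have proved only the bound in Theorem 5.1(c). We do not know whether the chances of every such theory must be $K$-trivial when its sequential tests are computably matched.

## NOTES

[1] For recent work on algorithmic randomness in physical theories, see Barrett, Chen and Lopez-Wild (2026). For computable testing in the limit, see Leshem (2026).

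[2] One can instead give tests access to $\mu$ itself, without choosing an oracle (Day and Miller 2013). For atomless theories this produces no new cases of sequential matching. A measure with no least deriving oracle computes a member of every nonempty $\Pi^0_1$ class over a finite alphabet (Miller 2004). It would thus compute a member of $P$, which could not be typical.

[3] Lemma 6.B.1 is the standard existence theorem for strong extractors, and Lemma 6.B.2 is a standard probabilistic construction of a disperser; see Vadhan (2012). We prove them to fix the parameters. The treatment of strings with few live children and the use of markers in Lemma 6.B.4 follow ideas of Kučera (1985) and Gács (1986). The new step is to have the extracted sequence convey the seeds of its own extraction.

[4] For the fair coin, this conclusion is due to Kučera and Terwijn (1999), whose construction also underlies the cost condition in Proposition 4.2.

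[5] The construction is related to Nies's (2006) perfect $\Pi^0_1$ class of jump-traceable sets. Lemma 6.C.1 adapts the classical majority-vote argument, for which see Nies (2009).
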